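# Heavy Tails Can Help: Tensor Factor Analysis with Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators of tensor factor models give small positive weights to outlying dates. We ask whether this is the best use of those dates when the idiosyncratic component is elliptical, with an unknown scatter matrix. We show that suitable *negative* weights cancel the scatter matrix and preserve the signal. The resulting estimator has no tuning parameter and needs neither moments of the noise nor serial correlation in the factors. For weak factors, it attains the rate that is optimal under spherical noise. We derive the minimax rate under tensor-$t$ noise as a function of the degrees of freedom, and find that Gaussian noise is the hardest case. In particular, factors that cannot be estimated consistently under Gaussian noise can be estimated consistently under $t_3$ or Cauchy noise. Least Squares and the Huber estimator miss this gain, however the threshold is chosen. We also study an iterative algorithm and an estimator of the numbers of factors.

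*Keywords:* Tensor data; Weak factors; Heavy tails; Huber loss; Minimax rate.

## 1 Introduction

The object of this paper is the tensor factor model
$$
\mathcal X_t=\mathcal F_t\times_{k=1}^K A_k+\xi_t\mathcal Z_t,\qquad 1\le t\le T. \tag{1.1}
$$
Here $\mathcal X_t$ has dimensions $p_1\times\dots\times p_K$, the $p_k\times r_k$ loading matrices $A_k$ have orthonormal columns, and $\mathcal F_t$ is the core tensor. The noise is the product of a random scale $\xi_t>0$ and a Gaussian tensor $\mathcal Z_t$ with unknown covariance matrix $\Sigma$. The choice $\xi_t^{-2}\sim\chi^2_\nu/\nu$ gives tensor-$t_\nu$ noise. We write $p=p_1\cdots p_K$ and let $\lambda$ be the order of $\|\mathcal F_t\|_F^2$. The factors are pervasive if $\lambda\asymp p$, and weak if $\lambda=o(p)$.

Barigozzi, He, Li and Trapani (2023) estimate the loadings by applying the Huber loss to the Frobenius norm of each residual tensor. This leads to projected covariance matrices in which outlying dates receive small positive weights. Their theory concerns pervasive factors and independent noise entries, whereas their simulations use cross-correlated tensor-$t$ noise. Other robust methods use truncation (Barigozzi, Cho and Maeng, 2024), or joint ellipticity of factors and noise (Fan, Liu and Wang, 2018; He et al., 2022; Cen, Yan and Cho, 2026). Weak tensor factors with dependent noise are studied by Chen and Lam (2024) under four moments.

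The benchmark in the robust literature is the rate available under light tails. With cross-sectional dependence, that rate contains a bias of order $1/\lambda$, which does not decrease with $T$; see, for example, Theorem 1 of Cen, Yan and Cho (2026). The bias can be removed if the factors are serially correlated and the noise is not (Lam, Yao and Bathia, 2011; Han et al., 2024; see also Lyu and Yuan, 2025). That device is unavailable for serially uncorrelated factors. We therefore ask: *are positive weights the right way to treat outlying dates, and is the light-tailed rate the right benchmark?*

### 1.1 Contributions and paper organization

In model (1.1), both answers are negative. Put $d=\max_kp_k$ and
$$
R=\frac{d(1+\lambda)}{T\lambda^2}.
$$
This is the familiar squared error of principal components under spherical noise (see Cai, Ma and Wu, 2013, for vectors). We prove that, for $T\le dp$, the minimax squared error for the loading spaces under tensor-$t_\nu$ noise with unknown $\Sigma$ is of order
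$$
R_\nu=\min\{1,\ \nu R,\ R+\lambda^{-2}\},\qquad 1\le\nu\le\infty. \tag{1.2}
$$
This rate is nondecreasing in $\nu$. For every fixed finite $\nu$, the bias disappears and ignorance of $\Sigma$ costs only a constant. We attain the improvement with weights that are negative on turbulent dates. We also prove that Least Squares and all Huber estimators retain the bias.

The principle of removing a nuisance covariance by comparing two scatter matrices is old. It underlies covariance differencing (Paulraj and Kailath, 1986), identification through heteroskedasticity (Sentana and Fiorentini, 2001; Rigobon, 2003), invariant coordinate selection (Cardoso, 1989; Tyler et al., 2009) and contrastive principal components (Abid et al., 2018). Hong et al. (2023) derive optimal weights under spherical noise with unequal variances; those weights are positive. What appears to be new here is the use of the tails of the noise to supply the comparison in an approximate factor model, and the sharp rate (1.2). No regimes, breaks or background sample are needed, and the data may be i.i.d.

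Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. Lemmas are in Appendix A and proofs of the theorems in Appendix B.

### 1.2 Notation

Let $p_{-k}=p/p_k$, $r=r_1\cdots r_K$ and $r_{-k}=r/r_k$. The vectorisations of $\mathcal X_t,\mathcal F_t,\mathcal Z_t$ are $x_t,f_t,z_t$, and $X_{k,t},F_{k,t}$ are mode-$k$ unfoldings. Put $A=A_K\otimes\dots\otimes A_1$, $B_k=\otimes_{j\ne k}A_j$, $P=AA^\top$ and $P_k=A_kA_k^\top$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle M,Q\rangle=\operatorname{Tr}(M^\top Q)$. The loss is
$$
\mathcal D(\widehat A)=\max_k\|\widehat P_k-P_k\|,\qquad \widehat P_k=\widehat A_k\widehat A_k^\top .
$$
A *product vector* is a Kronecker product of unit vectors, one for each mode. For symmetric $M$, let $|M|_\otimes$ be the supremum of $|b^\top Mb|$ over product vectors $b$.

The contraction $\mathsf C_k(M;\Pi)$ is linear in $M$ and is defined by $\mathsf C_k(xx^\top;\Pi)=X_k\Pi X_k^\top$, where $X_k$ is the mode-$k$ unfolding of the tensor with vectorisation $x$. Thus $u^\top\mathsf C_k(M;\Pi)u=\langle M,\Pi\otimes uu^\top\rangle$, with $uu^\top$ acting on mode $k$.

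Unless stated otherwise, constants $c,C>0$ depend only on $K$, $r$ and the constant $\kappa$ of Section 3.1.

## 2 Methodology

### 2.1 Estimation based on signed weights

In vector form, (1.1) reads $x_t=Af_t+\xi_tz_t$. If the weights $w_t$ depended on the scales alone, the conditional mean of $T^{-1}\sum_tw_tx_tx_t^\top$, given scales and factors, would be
$$
A\Big(\frac1T\sum_tw_tf_tf_t^\top\Big)A^\top+\Big(\frac1T\sum_tw_t\xi_t^2\Big)\Sigma .
$$
The second term causes the bias, and positive weights cannot remove it. We would like $\sum_tw_t\xi_t^2=0$ and $\sum_tw_t>0$. These requirements are compatible exactly when the scales are not all equal.

The scales are unobserved, so we use $\rho_t^2=\|\mathcal X_t\|_F^2/p$ and define
$$
w_t=\frac1{(T-1)\rho_t^2}\sum_{s\ne t}\psi(\rho_s^2,\rho_t^2),\qquad \psi(a,b)=\frac{a-b}{a+b}. \tag{2.1}
$$
Calm dates receive positive weights and turbulent dates negative ones. Antisymmetry gives $\sum_tw_t\rho_t^2=0$. Since $|w_t|\rho_t^2\le1$, each date makes a bounded contribution to
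$$
\widehat M=\frac1T\sum_tw_tx_tx_t^\top .
$$

The *signed estimator* $\widehat A^S$ is any solution of
$$
\max_{U_k^\top U_k=I_{r_k},\ 1\le k\le K}\ \frac1T\sum_tw_t\big\|\mathcal X_t\times_{k=1}^KU_k^\top\big\|_F^2. \tag{2.2}
$$
We write $\widehat A^+$ for a solution of (2.2) with $w_t=\rho_t^{-2}$, which corresponds to $\psi\equiv1$. This is a tensor version of the spherical principal components of Locantore et al. (1999).

Problem (2.2) is not convex. Its practical counterpart is the usual iterative projection scheme, with the weights computed once.

**Algorithm 1.**

1. Compute the weights (2.1).
2. For each $k$, let $\widehat A_k^{(0)}$ contain the eigenvectors for the $r_k$ largest eigenvalues of $T^{-1}\sum_tw_tX_{k,t}X_{k,t}^\top$.
3. In sweep $j\ge1$, for each $k$, form $\widehat B_k$ from the latest estimates of the other loadings. Let $\widehat A_k^{(j)}$ contain the eigenvectors for the $r_k$ largest eigenvalues of $T^{-1}\sum_tw_tX_{k,t}\widehat B_k\widehat B_k^\top X_{k,t}^\top$.

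### 2.2 Estimation of the numbers of factors

Let $\sigma_{k,1}\ge\sigma_{k,2}\ge\dots$ be the singular values of the matrix in step 2. We use the ratio principle of Lam and Yao (2012) and Ahn and Horenstein (2013), with a perturbed denominator as in Barigozzi et al. (2023):
$$
\widehat r_k=\operatorname*{argmax}_{j\le r_{\max}}\frac{\sigma_{k,j}}{\sigma_{k,j+1}+\omega_k},\qquad
\omega_k=\sqrt{\frac{p+p_k\sigma_{k,1}}T}+\frac{p_k}T+\frac{1+\sigma_{k,1}}{p_k}.
$$
Here $r_{\max}\ge\max_kr_k$ is fixed. All these estimators are invariant to the units of the data.

## 3 Assumptions and rates of convergence

Throughout, $T,p\to\infty$ with
$$
T\le dp,\qquad 0<\lambda\le p .
$$
The order $K\ge1$, the ranks and $\kappa$ are fixed. Unless stated otherwise, all other parameters may vary along the sequence. The upper bounds are therefore uniform in the loadings and in $\Sigma$.

### 3.1 Assumptions

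**Assumption 1.** *The factors are independent of $\{\xi_t,z_t\}$. With probability tending to one, $T^{-1}\sum_tF_{k,t}F_{k,t}^\top\succeq\lambda I_{r_k}$ for all $k$, and $T^{-1}\sum_t\|f_t\|^4\le\kappa^2\lambda^2$.*

**Assumption 2.** *The $z_t$ are i.i.d. $N(0,\Sigma)$ and independent of $\{\xi_t\}$, with $\operatorname{Tr}\Sigma=p$ and $\|\Sigma\|\le\kappa$.*

**Assumption 3.** *The variables $h_t=\xi_t^{-2}$ are identically distributed, with $\mathbb Eh_t=1$ and*
$$
0<v:=\operatorname{Var}(h_t)\le\kappa\,(\mathbb E|h_t-1|)^2 .
$$
*They are either (a) independent, or (b) strictly stationary and strongly mixing, with a law that does not depend on $T$ or the dimensions.*

Assumption 1 allows deterministic, serially dependent or i.i.d. factors. Assumption 2 imposes no sparsity or Kronecker structure. The equalities $\operatorname{Tr}\Sigma=p$ and $\mathbb Eh_t=1$ only fix the units.

Assumption 3 places no moment condition on large values of $\xi_t$. After rescaling, its inequality holds, for some $\kappa$, for every nondegenerate law with $\mathbb E\xi_t^{-4}<\infty$. Case (b) allows volatility clustering. For tensor-$t_\nu$ noise with $1\le\nu<\infty$ we have $v=2/\nu$, and $h_t$ has kurtosis $3+12/\nu\le15$. By Hölder's inequality, the assumption then holds for any $\kappa\ge15$.

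### 3.2 Rates of convergence

**Theorem 3.1.** *Let Assumptions 1–3 hold, and suppose that*
$$
vT\to\infty,\qquad \frac{1+\lambda}{vp}\to0. \tag{3.1}
$$
*Then $\mathcal D^2(\widehat A^S)=O_P(R/v)$.*

For a fixed law of the scales, (3.1) says only that the factors are weak. The rate is then $R$, with no bias term and no logarithm. Consistency is possible even if $\lambda\to0$, when the signal is much smaller than the leading eigenvalues of $\Sigma$.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, suppose also that*
$$
R/v\to0,\qquad vT\lambda^2/p\to\infty,\qquad p_k\min\{1,v\lambda\}\to\infty\ \text{ for all }k. \tag{3.2}
$$
*Then Algorithm 1 satisfies $\sup_{j\ge1}\mathcal D^2(\widehat A^{(j)})=O_P(R/v)$.*

Thus one sweep is enough. The last two conditions in (3.2) serve only to make the initial estimator consistent.

### 3.3 Optimality and comparison with the Huber loss

The *Student model* is (1.1) under Assumption 2, with $\kappa\ge15r$, i.i.d. factors $f_t\sim N(0,2\lambda I_r)$ independent of the noise, and i.i.d. $h_t\sim\chi^2_\nu/\nu$. We set $h_t=1$ when $\nu=\infty$. The unknown parameters are the loadings and $\Sigma$. Assumption 1 holds by the law of large numbers.

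**Theorem 3.3.** *In the Student model, let $\nu\in[1,\infty]$ be allowed to vary with $T$ and the dimensions, and define $R_\nu$ by (1.2).*

*(i) There is $c>0$ such that*
$$
\liminf\ \inf_{\widehat A}\ \sup_{A_1,\dots,A_K,\Sigma}\mathbb P\big(\mathcal D^2(\widehat A)\ge cR_\nu\big)\ge\tfrac12,
$$
*even if the estimator may use the scales. If $\Sigma=I$ is known, the same holds with $\min\{1,R\}$ in place of $R_\nu$.*

*(ii) Put $J=T/\{\nu d(1+\lambda)\}$. If $J\to\infty$, then $\mathcal D^2(\widehat A^S)=O_P(R_\nu)$. If $J=O(1)$, then $\mathcal D^2(\widehat A^+)=O_P(R_\nu)$.*

Every sequence has a subsequence of one of the two types in (ii), so $R_\nu$ is the minimax rate in probability. The gain over Gaussian noise persists until $\nu$ reaches the order $T/\{d(1+\lambda)\}$.

For example, take $n\times n$ matrices with $T\asymp n^{5/2}$ and $\lambda=1$. Under Gaussian noise, no estimator is uniformly consistent. Under $t_3$ or Cauchy noise, one sweep of Algorithm 1 has squared error $O_P(n^{-3/2})$, which is optimal.

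The gain does not require any date to be calmer than in the Gaussian model. Multiply Gaussian noise by ten, independently at each date with probability $1/10$. After a change of units, Theorems 3.1 and 3.2 apply and give the same rate. The outlying dates help because they reveal $\Sigma$.

Now let $H_\tau(x)=x^2/2$ for $0\le x\le\tau$, and $H_\tau(x)=\tau x-\tau^2/2$ for $x>\tau$. The estimator $\widehat A^H_\tau$ of Barigozzi et al. (2023) minimises
$$
\sum_tH_\tau\big(p^{-1/2}\|\mathcal X_t-\mathcal G_t\times_{k=1}^KU_k\|_F\big)
$$
over orthonormal $U_k$ and cores $\mathcal G_t$, which we leave unrestricted. Least Squares is the case $\tau=\infty$.

**Theorem 3.4.** *In the Student model, fix $\nu\in(2,\infty]$ and suppose that $\lambda=o(T)$. There is $c>0$, depending also on $\nu$, with the following property. For any loadings there is a Kronecker product matrix $\Sigma$, with eigenvalues in $[1/2,3/2]$, such that*
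$$
\mathbb P\Big(\mathcal D(\widehat A^H_\tau)\ge\frac c{1+\lambda}\ \text{ for all }\tau\in(0,\infty]\text{ and all minimisers}\Big)\to1 .
$$

The statement covers every data-driven threshold. For these $\nu$, Least Squares and the Huber estimator fail to be rate optimal whenever $R\to0$ and $d(1+\lambda)=o(T)$. They are inconsistent if $\lambda$ is bounded. For pervasive factors, $\lambda^{-2}=O(R)$ in our range of $T$, so the improvement is specific to weak factors.

### 3.4 Asymptotic properties of the estimators of the numbers of factors

**Theorem 3.5.** *Under the conditions of Theorem 3.2, with $v$ bounded away from zero, $\mathbb P(\widehat r_k=r_k)\to1$ for all $k$.*

## 4 Conclusion

Under elliptical noise, outlying dates carry information about the idiosyncratic covariance. Subtracting them removes the bias that limits the estimation of weak factors, and (1.2) measures the gain up to constants.

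The independence of scales and factors matters. If the factors are also multiplied by $\xi_t$, the data can be simulated from the Gaussian model, and the lower bound for $\nu=\infty$ applies. We have not treated serial correlation in $\mathcal Z_t$, the range $T>dp$, or finite-sample performance. We also leave open whether the optimal rate can be reached in polynomial time when (3.2) fails.

## Appendix A. Preliminary lemmas

We condition on factors satisfying the inequalities in Assumption 1. Expectation given also the scales is denoted by $\mathbb E_\xi$, and $\|\cdot\|_l$ is the corresponding $L^l$ norm.

Let $\operatorname{Av}$ be the average over ordered pairs $s\ne t$. Following Hoeffding (1963), we write
$$
\operatorname{Av}\zeta_{st}=\frac1{T!}\sum_\pi\frac1{\lfloor T/2\rfloor}\sum_{j\le T/2}\zeta_{\pi(2j-1)\pi(2j)}, \tag{A.1}
$$
where $\pi$ runs over all permutations. Suppose the dates are independent and $\zeta_{st}$ is a centred function of dates $s$ and $t$. Each inner sum then has independent terms, so Jensen's inequality gives
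$$
\mathbb E\|\operatorname{Av}\zeta_{st}\|_F^2\le\frac3T\operatorname{Av}\mathbb E\|\zeta_{st}\|_F^2. \tag{A.2}
$$

Define
$$
q_t=\xi_t^2+\frac{\|f_t\|^2}p,\quad y_t=\frac{x_t}{\sqrt{q_t}},\quad a_t=\frac{Af_t}{\sqrt{q_t}},\quad \theta_t^2=\frac{\xi_t^2}{q_t},\quad n_t=\frac{\|y_t\|^2}p .
$$
Given the scales, the $y_t\sim N(a_t,\theta_t^2\Sigma)$ are independent. Moreover, $\theta_t^2\le1$, $\mathbb E_\xi n_t=1$ and $\|a_t\|^2\le\min\{p,h_t\|f_t\|^2\}$. Thus $\bar a=T^{-1}\sum_t\|a_t\|^2$ satisfies $\mathbb E\bar a\le\kappa\lambda$ when $\mathbb Eh_t=1$.

Put $\tilde n_t=\max\{n_t,1/4\}$, $\psi_{st}=\psi(q_s,q_t)$ and $W_{st}=\psi(q_s\tilde n_s,q_t\tilde n_t)/\tilde n_t$. On the event $\Omega=\{\min_tn_t\ge1/4\}$,
$$
\widehat M=\operatorname{Av}W_{st}y_ty_t^\top=A\Lambda A^\top+N,\qquad N=\beta\Sigma+N_0, \tag{A.3}
$$
where
$$
\Lambda=\operatorname{Av}\frac{W_{st}f_tf_t^\top}{q_t},\qquad \beta=\operatorname{Av}W_{st}\theta_t^2,\qquad N_0=\operatorname{Av}W_{st}(y_ty_t^\top-\mathbb E_\xi y_ty_t^\top).
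$$
Lemmas A.1 and A.2 hold for arbitrary scales, both for the kernel in (2.1) and for $\psi\equiv1$.

**Lemma A.1.** *Let Assumption 2 hold, and let $Q$ be an orthogonal projection of rank $m\ge1$. Put $\chi_t=y_t^\top Qy_t-\mathbb E_\xi y_t^\top Qy_t$ and $m_t=m+\|a_t\|^2$. Then $\mathbb P(\Omega)\to1$ and, for $s\ne t$ and $|u|\le c$,*
$$
|\mathbb E_\xi W_{st}-\psi_{st}|+\|W_{st}-\psi_{st}\|_2^2\le C/p,\qquad |\mathbb E_\xi W_{st}\chi_t|\le Cm_t/p, \tag{A.4}
$$
$$
\log\mathbb E_\xi\exp\{u(W_{st}\chi_t-\mathbb E_\xi W_{st}\chi_t)\}\le Cu^2(\psi_{st}^2+1/p)m_t. \tag{A.5}
$$

*Proof.* By diagonalisation, $\chi_t$ has the law of $\sum_i\{\mu_i(g_i^2-1)+\mu_i'g_i\}$, with independent standard normal $g_i$. The coefficients satisfy $\max|\mu_i|\le\kappa$, $\sum\mu_i^2\le\kappa^2m$ and $\sum\mu_i'^2\le4\kappa\|a_t\|^2$. The Gaussian moment generating function, followed by integration of the resulting tail bound, gives
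$$
\log\mathbb E_\xi e^{u\chi_t}\le Cu^2m_t\quad(|u|\le c),\qquad \|\chi_t\|_l\le C(\sqrt{lm_t}+l)\quad(l\ge2). \tag{A.6}
$$
Note that $m_t\le2p$. Taking $Q=I$ gives $\|n_t-1\|_l\le C(\sqrt{l/p}+l/p)$, and $\mathbb P(\Omega^c)\le Te^{-cp}\to0$.

The kernel in (2.1) equals $\tanh\{\frac12\log(a/b)\}$. For either kernel, $W_{st}$ is therefore a bounded Lipschitz function of $(n_s,n_t)$, with bounded second derivatives on $[1/2,3/2]^2$. All these bounds are absolute, and the value at $(1,1)$ is $\psi_{st}$. Hence
$$
\|W_{st}-\psi_{st}\|_l\le C\min\{1,\sqrt{l/p}\}. \tag{A.7}
$$
Taylor's formula inside the square, and the Lipschitz bound outside it, give
$$
W_{st}=\psi_{st}+\gamma_1(n_s-1)+\gamma_2(n_t-1)+e_{st},\qquad |e_{st}|\le C\{(n_s-1)^2+(n_t-1)^2\},
$$
where $\gamma_1,\gamma_2$ are bounded and depend only on $q_s,q_t$. Thus $\|e_{st}\|_2\le C/p$. Also, $n_s$ is conditionally independent of $\chi_t$, and
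$$
p\,|\mathbb E_\xi(n_t-1)\chi_t|=|2\theta_t^4\operatorname{Tr}(\Sigma^2Q)+4\theta_t^2a_t^\top\Sigma Qa_t|\le Cm_t .
$$
Together with (A.7) and $\|\chi_t\|_2\le C\sqrt{m_t}$, these facts prove (A.4).

For (A.5), write $W_{st}\chi_t=\psi_{st}\chi_t+Y$. By (A.6), (A.7) and $m_t\le2p$, we have $\|Y\|_l\le Cl$ and $\|Y\|_4^2\le Cm_t/p$. Therefore, for integers $l\ge2$,
$$
\mathbb E_\xi|Y|^l\le\|Y\|_4^2\,(\mathbb E_\xi|Y|^{2l-4})^{1/2}\le C^l\,l!\,m_t/p .
$$
Summing the exponential series gives $\log\mathbb E_\xi e^{u(Y-\mathbb E_\xi Y)}\le Cu^2m_t/p$ for $|u|\le c$. Combining this with (A.6) by the Cauchy–Schwarz inequality proves (A.5). ∎

**Lemma A.2.** *Let Assumption 2 hold, and let $\mathcal Q$ be a nonrandom family of at most $e^L$ projections of rank $m$, with $L\ge1$. Put $V_m=\operatorname{Av}(\psi_{st}^2+1/p)(m+\|a_t\|^2)$. Then*
$$
\mathbb E_\xi\max_{Q\in\mathcal Q}|\langle N_0,Q\rangle|\le C\Big(\sqrt{\frac{LV_m}T}+\frac LT+\frac{m+\bar a}p\Big). \tag{A.8}
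$$
*The same bound holds for $\mathbb E_\xi|N_0|_\otimes$ with $(m,L)=(1,d)$, and for $\mathbb E_\xi\|\mathsf C_k(N_0;I)\|$ with $(m,L)=(p_{-k},p_k)$.*

*Proof.* We have $\langle N_0,Q\rangle=\operatorname{Av}W_{st}\chi_t$. By (A.4), its conditional mean is bounded by the last term of (A.8).

Apply (A.1) to the centred summands, and let $V_{m,\pi}$ be the analogue of $V_m$ for the pairs selected by $\pi$. Use $\max_i|Y_i|\le u^{-1}\log\sum_i(e^{uY_i}+e^{-uY_i})$, Jensen's inequality and (A.5). The expected maximum of the inner average is then at most
$$
C\inf_{0<u\le c}\Big(\frac L{Tu}+uV_{m,\pi}\Big)\le C\Big(\sqrt{\frac{LV_{m,\pi}}T}+\frac LT\Big).
$$
Averaging over $\pi$ and using concavity of the square root proves (A.8).

Next take a $1/(4K)$-net of the unit sphere in each mode. The resulting product vectors number at most $(1+8K)^{Kd}$. Replacing one factor of $b$ by its nearest net point changes $b^\top N_0b$ by at most $|N_0|_\otimes/(2K)$. So $|N_0|_\otimes$ is at most twice the maximum over the net. For the last assertion, take $Q=I\otimes uu^\top$ with $u$ in a $1/4$-net of size at most $9^{p_k}$. ∎

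The next two lemmas concern the kernel in (2.1). Put $\psi^0_{st}=\psi(h_t,h_s)$ and $\varepsilon_t=h_t\|f_t\|^2/p$. Since $q_t=(1+\varepsilon_t)/h_t$ and $v\le4\kappa$,
$$
|\psi_{st}-\psi_{st}^0|\le\frac{\varepsilon_s+\varepsilon_t}2,\qquad \frac1T\sum_t\mathbb E\varepsilon_t^2\le\frac{C\lambda^2}{p^2}. \tag{A.9}
$$
Considering separately $a+b\ge1$ and $a+b<1$ shows that $|\psi(a,b)|\le|a-1|+|b-1|$. Also, $|\psi(a,b)a|\le|\psi(a,b)|+|a-1|$. Hence
$$
\mathbb E(\psi_{st}^0)^2\le4v,\qquad \mathbb E(\psi_{st}^0h_t)^2\le9v,\qquad \mathbb E\{(\psi_{st}^0)^2h_t\}\le6v. \tag{A.10}
$$

**Lemma A.3.** *Under the conditions of Theorem 3.1, $\|\Lambda-\Delta\Gamma\|=o_P(v\lambda)$, where $\Gamma=T^{-1}\sum_tf_tf_t^\top$ and $\Delta$ is a number in $[v/(4\kappa),2v]$.*

*Proof.* For independent copies $h,h'$ of $h_t$, put
$$
\Delta=\mathbb E\{\psi(h,h')h\}=\frac12\,\mathbb E\frac{(h-h')^2}{h+h'} .
$$
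The Cauchy–Schwarz and Jensen inequalities give $4\Delta\ge(\mathbb E|h-h'|)^2\ge(\mathbb E|h-1|)^2\ge v/\kappa$. Also, $\Delta=\mathbb E\{\psi(h,h')(h-1)\}\le2v$.

Let $\Lambda^*=\operatorname{Av}\psi^0_{st}h_tf_tf_t^\top$. By (A.4) and (A.2), applied conditionally on the scales,
$$
\big\|\operatorname{Av}(W_{st}-\psi_{st})f_tf_t^\top/q_t\big\|=O_P\big(\lambda/p+\lambda/\sqrt{Tp}\big).
$$
By (A.9), $|\psi_{st}/q_t-\psi^0_{st}h_t|\,\|f_t\|^2\le2p\,\varepsilon_t(\varepsilon_s+\varepsilon_t)$, whose average has expectation at most $C\lambda^2/p$. So (3.1) gives $\|\Lambda-\Lambda^*\|=o_P(v\lambda)$.

In case (a) of Assumption 3, $\mathbb E\Lambda^*=\Delta\Gamma$. By (A.2) and (A.10),
$$
\mathbb E\|\Lambda^*-\Delta\Gamma\|_F^2\le Cv\lambda^2/T=o(v^2\lambda^2).
$$

In case (b), $v$ is fixed. By the ergodic theorem, $T^{-1}\sum_s\psi(x,h_s)\to\bar\psi(x):=\mathbb E\psi(x,h)$ almost surely. The convergence is uniform on $[0,\infty]$, because the functions are monotone and the limit is continuous. Hence
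$$
\Lambda^*=\frac1T\sum_t\bar\psi(h_t)h_tf_tf_t^\top+o_P(\lambda).
$$
The square integrable sequence $\bar\psi(h_t)h_t$ has mean $\Delta$, and its autocovariances $\gamma_j$ tend to zero by mixing. The mean squared distance of the last average from $\Delta\Gamma$ is thus at most $\kappa^2\lambda^2T^{-1}\sum_{|j|<T}|\gamma_j|=o(\lambda^2)$. ∎

**Lemma A.4.** *Under the conditions of Theorem 3.1,*
$$
|N|_\otimes=O_P\Big(\sqrt{\frac{vd(1+\lambda)}T}+\frac dT+\frac{1+\lambda}p\Big), \tag{A.11}
$$
$$
\|\mathsf C_k(N;I)\|=O_P\Big(\sqrt{\frac{v(p+p_k\lambda)}T}+\frac{p_k}T+\frac{1+v\lambda}{p_k}+\frac\lambda p\Big). \tag{A.12}
$$

*Proof.* By (A.9), $\psi_{st}^2\le(\psi_{st}^0)^2+\varepsilon_s+\varepsilon_t$. Using $\|a_t\|^2\le p\varepsilon_t$, (A.9), (A.10) and (3.1), we obtain
$$
\mathbb EV_m\le C\Big(v+\frac{1+\lambda}p\Big)(m+\lambda)\le Cv(m+\lambda).
$$
Lemma A.2 now gives both bounds for $N_0$. With $\mathcal Q=\{I\}$, it also gives $\operatorname{Tr}N_0=O_P(1+\sqrt{vp/T})$.

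Antisymmetry of $\psi$ gives $\operatorname{Tr}\widehat M=0$. Taking traces in (A.3) and using Lemma A.3, we find that, on $\Omega$,
$$
p|\beta|=|\operatorname{Tr}\Lambda+\operatorname{Tr}N_0|=O_P\big(v\lambda+1+\sqrt{vp/T}\big).
$$
Since $|\Sigma|_\otimes\le\kappa$ and $\|\mathsf C_k(\Sigma;I)\|\le\kappa p_{-k}$, the term $\beta\Sigma$ obeys both bounds as well. ∎

For the last lemma, let $\widehat P=\widehat P_K\otimes\dots\otimes\widehat P_1$. Replace one Kronecker factor at a time and diagonalise each factor. This writes $\widehat P-P$ as a combination of at most $2Kr$ matrices $bb^\top$, with product vectors $b$ and coefficients at most $\mathcal D(\widehat A)$ in absolute value. Hence, for symmetric $M$,
$$
|\langle M,\widehat P-P\rangle|\le2Kr\,\mathcal D(\widehat A)\,|M|_\otimes. \tag{A.13}
$$

**Lemma A.5.** *There is $c_0>0$ with the following property. Suppose that $\widehat M=A\Lambda A^\top+N$ and $\|\Lambda-\Lambda_0\|\le c_0\mu$, where $\mu>0$, $\Lambda_0\succeq0$ and $\mathsf C_k(\Lambda_0;I)\succeq\mu I$ for all $k$. Then:*

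*(i) every solution of (2.2) has $\mathcal D(\widehat A)\le C|N|_\otimes/\mu$;*

*(ii) step 2 of Algorithm 1 gives $\|\widehat P_k-P_k\|\le C\|\mathsf C_k(N;I)\|/\mu$;*

*(iii) if $\|\widehat P_j-P_j\|\le1/2$ for all $j\ne k$, the update in step 3 gives $\|\widehat P_k-P_k\|\le C|N|_\otimes/\mu$.*

*Proof.* Put $G_k=A_k^\top\widehat P_kA_k$ and $G=G_K\otimes\dots\otimes G_1$. Then $0\preceq G_k\preceq I$ and $\|I-G_k\|=\|\widehat P_k-P_k\|^2$.

(i) The matrix $I-G$ dominates $I-G_k$ acting on mode $k$, and its trace is at most $rK\mathcal D^2$. For small $c_0$,
$$
\langle A\Lambda A^\top,P-\widehat P\rangle=\operatorname{Tr}\{\Lambda(I-G)\}\ge(1-c_0rK)\mu\mathcal D^2\ge\mu\mathcal D^2/2 .
$$
By optimality, the left side is at most $\langle N,\widehat P-P\rangle$. Now apply (A.13).

(ii), (iii) The matrix to be diagonalised is
$$
A_k\,\mathsf C_k(\Lambda;B_k^\top\Pi B_k)\,A_k^\top+\mathsf C_k(N;\Pi),
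$$
with $\Pi=I$ or $\Pi=\widehat B_k\widehat B_k^\top$. In both cases $(3/4)^{K-1}I\preceq B_k^\top\Pi B_k\preceq I$. For small $c_0$, the first summand therefore has rank $r_k$, and its nonzero eigenvalues are at least $\{(3/4)^{K-1}-rc_0\}\mu\ge c\mu$.

By the Davis–Kahan theorem, the leading eigenprojection moves by at most a constant times the norm of the perturbation divided by this gap. In case (iii), the columns of $\widehat B_k$ are Kronecker products of unit vectors, so $\|\mathsf C_k(N;\Pi)\|\le r|N|_\otimes$. ∎

## Appendix B. Proofs

**Proof of Theorem 3.1.** Since $\mathcal D\le1$, we may assume $R/v\le1$. By Lemmas A.1 and A.3, Lemma A.5 applies with probability tending to one, with $\Lambda_0=\Delta\Gamma$ and $\mu=\Delta\lambda\asymp v\lambda$. By (A.11),
$$
\frac{|N|_\otimes}{v\lambda}=O_P\Big(\sqrt{\frac Rv}+\frac d{vT\lambda}+\frac{1+\lambda}{vp\lambda}\Big).
$$
The second term is at most $R/v$. The square of the third is
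$$
\frac Rv\cdot\frac T{dp}\cdot\frac{1+\lambda}{vp}=o(R/v).
$$
Thus $|N|_\otimes/\mu=O_P(\sqrt{R/v})$, and Lemma A.5(i) completes the proof. ∎

**Proof of Theorem 3.2.** We have $p_k/(vT\lambda)\le R/v\to0$. Together with (3.1), (3.2) and (A.12), this gives $\|\mathsf C_k(N;I)\|=o_P(v\lambda)$. The initial estimates are therefore consistent by Lemma A.5(ii). Also, $|N|_\otimes/\mu=O_P(\sqrt{R/v})=o_P(1)$. On a single event of probability tending to one, Lemma A.5(iii) thus applies by induction to every update. ∎

**Proof of Theorem 3.3.** *Part (i).* Assume without loss of generality that $p_1=d$. Fix loadings and let $u$ be the first column of $A_1$. For large $d$, a volume argument gives at least $e^{cd}$ unit vectors $\eta$, orthogonal to the columns of $A_1$, with mutual distances at least $1/2$.

For $0<\delta\le1/2$, replace $u$ by $u_\eta=\sqrt{1-\delta^2}\,u+\delta\eta$. Call the resulting $p\times p$ projection $P_\eta$, and put $D_\eta=P_\eta-P$. Then $\operatorname{Tr}D_\eta=0$, $\|D_\eta\|=\delta$ and $\|D_\eta\|_F^2=2r_{-1}\delta^2$. The alternatives are separated, since for $\eta\ne\eta'$,
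$$
\|(u_\eta u_\eta^\top-u_{\eta'}u_{\eta'}^\top)u\|=\sqrt{1-\delta^2}\,\delta\|\eta-\eta'\|\ge\delta/4 .
$$

For $\gamma\in\{0,1\}$, pair $P_\eta$ with
$$
\Sigma_\eta=I-2\gamma\lambda D_\eta,\qquad\text{where we require } 2\gamma\lambda\delta\le1/2 .
$$
This matrix has trace $p$ and eigenvalues in $[1/2,3/2]$. We compare each alternative with the reference model $(P,I)$.

Given $h_t=h$, the vector $\sqrt h\,x_t$ is centred Gaussian. With $a=2\lambda h$, its covariance is $S_\eta=\Sigma_\eta+aP_\eta$ under the alternative and $S_0=I+aP$ under the reference. Hence
$$
S_\eta-S_0=2\lambda(h-\gamma)D_\eta,\qquad S_\eta\succeq\tfrac12(I+aP_\eta).
$$
The resolvent identity and the formula $(I+aP)^{-1}=I-aP/(1+a)$ give
$$
(I+aP)^{-1}D_\eta(I+aP_\eta)^{-1}=D_\eta/(1+a).
$$
The conditional Kullback–Leibler divergence is at most its symmetrised version, which equals
$$
\tfrac12\operatorname{Tr}\{(S_\eta-S_0)S_0^{-1}(S_\eta-S_0)S_\eta^{-1}\}\le\frac{8r\lambda^2\delta^2(h-\gamma)^2}{1+2\lambda h}. \tag{B.1}
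$$

For $\gamma=0$, we have $\mathbb E\{h^2/(1+2\lambda h)\}\le\min\{3,1/(2\lambda)\}$. For $\gamma=1$ and $\nu\ge4$, we have $\mathbb E(h-1)^2=2/\nu$ and $\mathbb E\{(h-1)^2/h\}=2/(\nu-2)$, so
$$
\mathbb E\frac{(h-1)^2}{1+2\lambda h}\le\frac C{\nu(1+\lambda)} .
$$
By (B.1), the divergence for the whole sample, scales included, is at most $Cd\delta^2/R$ in the first case and $Cd\delta^2/(\nu R)$ in the second.

Fano's inequality states that any test among $n$ hypotheses, each within divergence $b$ of a common reference, has average error at least $1-(b+\log2)/\log n$. Take $\delta^2$ to be a sufficiently small multiple of
$$
\min\{1,R\}\quad(\gamma=0),\qquad\text{or}\qquad\min\{1,\lambda^{-2},\nu R\}\quad(\gamma=1,\ \nu\ge4).
$$
The error is then at least $1/2$ for large $d$. An estimator with loss below $\delta/8$ identifies $\eta$, so each displayed quantity is a minimax lower bound up to a constant. The first uses only $\Sigma=I$. For $\nu\ge4$, their sum is at least $R_\nu$. For $\nu<4$, we have $R_\nu\le4\min\{1,R\}$. This proves (i).

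*Part (ii).* Suppose that $J\to\infty$. Then $\nu R=\lambda^{-2}/J$, so eventually $R_\nu=\min\{1,\nu R\}$. Since $v=2/\nu$ and $T\le dp$, both $vT$ and $vp/(1+\lambda)$ are at least $2J$. Theorem 3.1 gives the result.

Suppose that $J=O(1)$. Then $R+\lambda^{-2}=O(\nu R)$, so it suffices to prove $\mathcal D^2(\widehat A^+)=O_P(R+\lambda^{-2})$. We may assume $R\le1$. Use (A.3) with $\psi\equiv1$. Here $0\le\beta\le4$ and $V_1\le2(1+\bar a)$, so Lemma A.2 gives
$$
|N|_\otimes/\lambda=O_P\big(\sqrt R+d/(T\lambda)+1/\lambda\big)=O_P(\sqrt R+1/\lambda).
$$

On $\Omega$, we have $\Lambda=T^{-1}\sum_tf_tf_t^\top/\rho_t^2\succeq0$. Let $\mathcal T=\{t:\|f_t\|^2\le2\kappa^2\lambda\}$. By Assumption 1, the dates outside $\mathcal T$ contribute at most $\lambda/2$ to $T^{-1}\sum_t\|f_t\|^2$.

The indicators $I_t$ of $\{h_t\ge1/2,\ \|z_t\|^2\le2p\}$ are i.i.d. Their mean is at least $1/24$, by the Paley–Zygmund and Markov inequalities. If $t\in\mathcal T$ and $I_t=1$, then $\rho_t\le\sqrt2\kappa+2$. Chebyshev's inequality therefore gives
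$$
\mathsf C_k(\Lambda;I)\succeq\frac cT\sum_{t\in\mathcal T}I_tF_{k,t}F_{k,t}^\top\succeq c\lambda\{1/48-O_P(T^{-1/2})\}I .
$$
Apply Lemma A.5(i) with $\Lambda_0=\Lambda$ and $\mu\asymp\lambda$. ∎

**Proof of Theorem 3.4.** Constants may now depend on $\nu$, and we no longer condition on the factors. Take $p_1=d$, let $u$ be the first column of $A_1$, and let $\eta$ be a unit vector orthogonal to the columns of $A_1$. Set
$$
\Sigma=I_{p_{-1}}\otimes\{I+\tfrac12(u\eta^\top+\eta u^\top)\},\qquad Q=B_1B_1^\top\otimes\eta u^\top .
$$
The Huber weight $\min\{1,\tau/\rho\}$ is proportional to
$$
g_\tau(\rho)=\frac{\max\{1,\tau\}}{\max\{\rho,\tau\}},\qquad g_\infty=1 .
$$
This function is continuous in $\tau\in[0,\infty]$ and lies between $\min\{1,1/\rho\}$ and $\max\{1,1/\rho\}$. Its logarithm is 1-Lipschitz in $\log\rho$.

Suppose that, for some $\tau$, a minimiser has $\delta:=\mathcal D(\widehat A^H_\tau)\le c_1/(1+\lambda)$. We derive a contradiction for small $c_1$, on an event that does not depend on $\tau$ and has probability tending to one.

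*Step 1: optimality conditions.* Concentrating out the cores leaves the residual norms $\widehat\rho_t=\|(I-\widehat P)x_t\|/\sqrt p$. Put
$$
M=\frac1T\sum_tg_\tau(\widehat\rho_t)x_tx_t^\top\succeq0 .
$$
The function $y\mapsto H_\tau(\sqrt y)$ is concave, with derivative proportional to $g_\tau(\sqrt y)$. By the tangent inequality, $\widehat P$ maximises $\langle M,\cdot\rangle$ over all Kronecker projections with ranks $r_1,\dots,r_K$.

This has two consequences. First, $|M|_\otimes\le\langle M,\widehat P\rangle$, so (A.13) gives $|M|_\otimes\le2\langle M,P\rangle$ for small $c_1$. Second, $\widehat P_1$ commutes with $\mathsf C_1(M;\widehat B_1\widehat B_1^\top)$, so
$$
\langle M,\widehat Q\rangle=0,\qquad \widehat Q=\widehat B_1\widehat B_1^\top\otimes\{(I-\widehat P_1)\eta u^\top\widehat P_1\}.
$$
As in (A.13), $\widehat Q-Q$ is a combination of at most $C$ matrices $bb'^\top$, with product vectors $b,b'$ and coefficients at most $\delta$ in absolute value. Since $M\succeq0$, we have $|b^\top Mb'|\le|M|_\otimes$. Therefore
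$$
|\langle M,Q\rangle|\le C\delta\langle M,P\rangle. \tag{B.2}
$$

*Step 2: replacing the weights.* Put $\rho^0_t=\xi_t\|(I-P)z_t\|/\sqrt p$ and $\bar g_t=\max\{1,1/\xi_t\}$. By (A.6) and $T\le p^2$, both $\rho_t^0/\xi_t$ and $\|z_t\|/\sqrt p$ tend to one in probability, uniformly in $t$. The chi-squared tails give
$$
\max_th_t\|f_t\|^2=O_P(\lambda\log^2T)=o_P(\lambda p).
$$
Also, $|\widehat\rho_t-\rho_t^0|\le K\delta\|x_t\|/\sqrt p$. Thus, with probability tending to one and for all $t$,
$$
|\widehat\rho_t/\rho_t^0-1|\le C\delta\sqrt{1+\lambda},\qquad |g_\tau(\widehat\rho_t)-g_\tau(\rho^0_t)|\le C\delta\sqrt{1+\lambda}\,\bar g_t .
$$

Define $\alpha_t=(B_1\otimes u)^\top z_t$, $\alpha_t'=(B_1\otimes\eta)^\top z_t$ and $\phi_t=(B_1\otimes u)^\top Af_t$. Then
$$
x_t^\top Qx_t=\xi_t^2\alpha_t'^\top\alpha_t+\xi_t\alpha_t'^\top\phi_t,\qquad \mathbb E\alpha_t'^\top\alpha_t=r_{-1}/2. \tag{B.3}
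$$
The vectors $(\xi_t,f_t/\sqrt\lambda,A^\top z_t,\alpha'_t)$ are i.i.d., with a law that does not depend on the dimensions, and $\mathbb E\xi_t^2<\infty$. By the law of large numbers, with probability tending to one,
$$
\frac1T\sum_t\bar g_t\|Px_t\|^2\le C(1+\lambda),\qquad \frac1T\sum_t\bar g_t|x_t^\top Qx_t|\le C\sqrt{1+\lambda}.
$$
Combining these bounds with (B.2) gives
$$
|S(\tau)|\le C\delta(1+\lambda)\le Cc_1,\qquad S(\tau):=\frac1T\sum_tg_\tau(\rho_t^0)\,x_t^\top Qx_t, \tag{B.4}
$$
where $C$ does not depend on $c_1$.

*Step 3: $S(\tau)$ stays away from zero.* Split $S=S_1+S_2$ according to (B.3). Replacing $\rho_t^0$ by $\xi_t$ changes $S_1$ by $o_P(1)$, uniformly in $\tau$. The resulting summands are continuous in $\tau$ on the compact set $[0,\infty]$ and have an integrable envelope. The uniform law of large numbers gives
$$
\inf_\tau S_1(\tau)\ge\tfrac12\mathbb E\min\{\xi_t^2,\xi_t\}-o_P(1).
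$$

For $S_2$, condition on the noise and order the dates by $\rho_t^0$. The function $g_\tau(\rho)/\max\{1,1/\rho\}$ takes values in $[0,1]$, is nondecreasing for $\rho\le1$, and is nonincreasing for $\rho\ge1$. Summation by parts and Kolmogorov's maximal inequality, applied to the independent centred $\phi_t$, give
$$
\sup_\tau|S_2(\tau)|\le\frac3T\max_{j\le T}\Big|\sum_{t\le j}\max\{1,1/\rho^0_t\}\,\xi_t\alpha_t'^\top\phi_t\Big|=O_P(\sqrt{\lambda/T})=o_P(1).
$$
Thus $\inf_\tau S(\tau)$ exceeds a positive constant with probability tending to one. This contradicts (B.4) when $c_1$ is small. ∎

**Proof of Theorem 3.5.** On $\Omega$, the matrix in step 2 is $A_k\mathsf C_k(\Lambda;I)A_k^\top+\mathsf C_k(N;I)$. By Lemma A.3, with probability tending to one, the first summand has rank $r_k$ and nonzero eigenvalues of exact order $\lambda$. The second is $o_P(\lambda)$, as in the proof of Theorem 3.2. By Weyl's inequality, $\sigma_{k,1},\dots,\sigma_{k,r_k}$ are of exact order $\lambda$.

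It follows from (3.2) that $\omega_k=o_P(\lambda)$, and from (A.12) that $\sigma_{k,j}/\omega_k=O_P(1)$ for $j>r_k$. The ratio defining $\widehat r_k$ is therefore $O_P(1)$ for $j\ne r_k$, and diverges in probability for $j=r_k$. ∎
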